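\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Dg}{Dg}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Gossip Replaces the Regularizer:\\ Last-Iterate Convergence in Distributionally Robust Decentralized Learning}
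\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent/ascent can spiral away from the solution of a convex-concave game. Distributionally robust learning methods therefore regularize the adversary, average their iterates, or correct the update. We show that imperfect mixing in a network can make all three remedies unnecessary. We take the AD-GDA algorithm of Zecchin, Kountouris and Gesbert with exact gradients, delete its regularizer, and run it on smooth, Lipschitz, non-negative convex losses whose minimax value is not determined by a single node. On every connected graph with at least four nodes, sufficiently lazy gossip makes all local iterates converge, also under message compression. With a small constant learning rate $\eta$, the limits are $\mathcal O(\eta)$-optimal for the worst-node loss. Without compression, the last iterate of every node attains error $\mathcal O(T^{-1/4})$. Mixing too well destroys the effect. When all nodes are active at the optimum, we find the exact threshold on hypercubes and on complete graphs of even order: convergence holds if the eigenvalues of the mixing matrix satisfy $\sum_{k\ge3}\mu_k/(1-\mu_k)>1$, and can fail if the sum is below $1$. On the complete graph with $m$ nodes, the critical self-weight is $2/m$.
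\end{abstract}

\section{Introduction}
When $m$ devices with different data train one model, a natural goal is to minimize the largest of their losses $f_1,\dots,f_m$ \citep{mohri}. This is a game between a learner, who picks the model $\theta$, and an adversary, who picks a probability vector $\lambda$ over the devices. Zecchin, Kountouris and Gesbert \citep{zecchin} proposed AD-GDA to play it without a server. Each node keeps its own copy of both variables, takes one descent step and one projected ascent step, and gossips once with its neighbors.

Their convex guarantee assumes a strongly concave regularizer on $\lambda$, and it concerns the average of the iterates over time and over nodes. Bai et al.\ \citep{bai} recently removed the regularizer and the average over nodes with a different algorithm, but kept the average over time. There is a good reason to keep it. On a single machine, unregularized descent/ascent moves away from the solution even for linear losses. Since decentralized analyses treat disagreement between nodes as an error added to the single-machine dynamics, one expects a network to do no better.

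We ask what the models held by the nodes actually do when the regularizer of AD-GDA is switched off. The answer is that they converge, provided that the network does not mix too well.

The cause is a particular feature of AD-GDA: the coordinates of $\lambda$ are indexed by the nodes themselves. Node $j$ is the only node that adds the loss $f_j$ to coordinate $j$, and the only node that uses this coordinate in a descent step. Until gossip has diluted its recent increments, its own weight exceeds the network average by an amount roughly proportional to $\eta f_j$. Informally, the node then descends an augmented Lagrangian $\lambda_jf_j+c\eta f_j^2$ that nobody has programmed. The resulting damping has order $\eta^2$, the same order as the outward drift of descent/ascent. For small $\eta$, it is therefore the mixing matrix that decides which effect wins.

\begin{table}[t]
\centering\footnotesize
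\caption{Decentralized guarantees for convex losses. The first two rows allow stochastic gradients.}
\label{tab:comp}
\begin{tabular}{@{}lllll@{}}
\toprule
 & Regularizer & Update & Point that is certified & Error\\\midrule
Zecchin et al.\ \citep{zecchin} & required & AD-GDA & average over time and nodes & $\mathcal O(T^{-1/2})$\\
Bai et al.\ \citep{bai} & none & FTRL, repeated gossip & time average at each node & $\mathcal O(T^{-1/2})$\\
Malitsky and Tam \citep{malitsky} & none & reflected gradient & last iterate at each node & asymptotic\\
This work & none & AD-GDA & last iterate at each node & $\mathcal O(T^{-1/4})$\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions:}
\begin{itemize}
\item We prove global convergence of all local iterates of unregularized AD-GDA, including its local simplex projections and its compressed consensus step (Theorem~\ref{thm:conv}). No strict convexity or uniqueness is assumed. To our knowledge, this is the first theorem in which decentralization makes plain descent/ascent converge on a class of problems where the centralized method does not.
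\item We prove last-iterate rates for uncompressed messages: $\mathcal O(T^{-1/4})$ for a known horizon, and $\mathcal O(t^{-1/5})$ at all times for a decreasing learning rate (Theorem~\ref{thm:rate}; see Table~\ref{tab:comp}).
\item We give explicit conditions on the mixing matrix under which these results apply (Proposition~\ref{prop:net}), and a non-convergence theorem (Theorem~\ref{thm:div}) that matches one of them exactly.
\end{itemize}

\section{Related Work}
\paragraph{Distributionally robust learning over networks.} The worst-node objective was introduced to federated learning in \citep{mohri}, and its communication cost was reduced in \citep{deng}. The serverless methods of \citep{zecchin,issaid} regularize the adversary. The method of \citep{bai} does not, and it certifies time averages, as do earlier saddle-point subgradient methods on networks \citep{mateos}. The compression scheme of AD-GDA comes from \citep{koloskova}. A limiting bias of order $\eta$ is familiar from decentralized gradient descent \citep{yuan}.

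\paragraph{Last-iterate convergence in games.} Continuous-time descent/ascent can oscillate forever \citep{holding}, and the discrete simultaneous method can diverge \citep{daskalakis}. Alternating the two steps does not restore last-iterate convergence \citep{bailey,nan}. Known cures modify the update, by extragradient or optimistic steps \citep{korpelevich,popov,cai}, anchoring \citep{surina}, negative step sizes \citep{shugart1}, or negative momentum \citep{shugart2}. A decentralized method of the optimistic type is given in \citep{malitsky}. In our setting the update is left as it is.

\paragraph{Stabilization by coupling.} The closest idea that we know is \emph{amplitude death} in physics: diffusively coupled oscillators with different frequencies can bring one another to rest \citep{aronson,mirollo}. For minimization problems, an implicit regularization by gossip is described in \citep{zhu}. Our Lyapunov function uses a primal-dual cross term, a device borrowed from hypocoercivity \citep{villani} and from the modified energy of alternating descent/ascent \citep{bailey}. The new ingredient is a lower bound on the energy dissipated by gossip that remains valid when the projections are active.

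\section{Preliminaries}
\paragraph{Distributed system.} Local variables are stacked as rows of matrices, which carry the Frobenius inner product and norm. We write $J=\one\one^\top/m$, $P=I-J$ and $X_\perp=PX$, and let $\cZ$ be the space of $m\times m$ matrices with zero row sums.

\begin{assumption}\label{as:W}
The mixing matrix $W$ is symmetric and doubly stochastic, with eigenvalues $1=\mu_1\ge\dots\ge\mu_m$ and spectral gap $\rho=1-\max_{k\ge2}|\mu_k|>0$.
\end{assumption}
We put $\cL=I-W$ and $\beta=\norm{\cL}_2$, and denote the pseudo-inverse of $\cL$ by $\cL^\dagger$.

\paragraph{Compressed communication.} We use the pathwise form of the usual contraction property. It holds, for example, for top-$K$ sparsification.
\begin{assumption}\label{as:Q}
For some $\delta\in(0,1]$, the compressor satisfies $\norm{Q(x)-x}^2\le(1-\delta)\norm x^2$ for all $x\in\R^d$.
\end{assumption}

\paragraph{Worst-node loss.} With $\Delta^{m-1}$ the probability simplex, the objective is
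\[
\Phi(\theta)=\max_{\lambda\in\Delta^{m-1}}\sum_j\lambda_jf_j(\theta)=\max_jf_j(\theta),\qquad \Phi^*=\min_{\theta\in\R^d}\Phi(\theta).
\]
\begin{assumption}\label{as:f}
Each $f_j:\R^d\to[0,\infty)$ is convex, $G$-Lipschitz and $L$-smooth, and $\Phi$ has bounded sublevel sets.
\end{assumption}
A vector $\lambda\in\Delta^{m-1}$ is \emph{optimal} if $\inf_\theta\sum_j\lambda_jf_j(\theta)=\Phi^*$. Such vectors exist by the minimax theorem. The \emph{number of active nodes}, denoted by $s$, is the smallest support size of an optimal $\lambda$. Thus $s\ge2$ exactly when $\inf f_j<\Phi^*$ for every $j$, that is, when the robust model is a genuine compromise.

\paragraph{The algorithm.} Let $\Theta^t$, $\hat\Theta^t$ and $\Lambda^t$ collect the local models $\theta_j^t$, their public copies, and the local weight vectors $\lambda_j^t$. Write $p_j^t=\Lambda^t_{jj}$ for the weight that node $j$ assigns to itself. Let $\Gamma^t$ have rows $p_j^t\nabla f_j(\theta_j^t)$, and let $F^t=\diag(f_1(\theta_1^t),\dots,f_m(\theta^t_m))$. Algorithm~1 of \citep{zecchin}, with exact gradients, no regularizer, a common learning rate $\eta$ and consensus step size $\gamma\in(0,1]$, reads
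\begin{align}
\Theta^{t+1}&=\Theta^t-\eta\Gamma^t-\gamma\cL\hat\Theta^t, &
\hat\Theta^{t+1}&=\hat\Theta^t+Q(\Theta^{t+1}-\hat\Theta^t),\label{eq:primal}\\
U^{t+1}&=\mathcal P(\Lambda^t+\eta F^t), & \Lambda^{t+1}&=WU^{t+1}.\label{eq:dual}
\end{align}
Here $Q$ and the Euclidean projection $\mathcal P$ onto $\Delta^{m-1}$ act row by row. We allow any $\Theta^0$ and $\hat\Theta^0$, and $\Lambda^0=WU^0$ for any $U^0$ with rows in the simplex. The algorithm is \emph{uncompressed} if $\hat\Theta^t=\Theta^t$ for all $t$, in which case $\delta=1$. We measure the worst-node loss of the worst local model,
\[
\err_t=\max_i\Phi(\theta_i^t)-\Phi^*.
\]
Assumptions \ref{as:W}--\ref{as:f} hold throughout. Positive constants $c,C,\eta_0$ may depend on $W$, $\gamma$, $\delta$, the losses and a bound on the initial point. They never depend on $\eta$ or on time.

\section{Unregularized Distributionally Robust Decentralized Learning}
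\subsection{Damping Networks}
The competition between gossip and outward drift is captured by one quadratic form. For $a\in\R^m$ we always write $A=\diag(a)$. For $E\in\cZ$, set
\[
\cD(a,E)=\ip{E}{(\cL^\dagger+\tfrac12J)E}-\ip{A}{(I+\tfrac12J)E}.
\]
In the analysis, $a$ is a perturbation of the local losses and $E$ is the resulting perturbation of the projected ascent steps. The two are related in a non-linear way. On the coordinates that stay away from zero, however, the relation is linear, and this is all that we use.

\begin{definition}\label{def:damp}
For $S\subseteq\{1,\dots,m\}$, a pair $(a,E)\in\R^m\times\cZ$ is \emph{$S$-compatible} if $E_{jj}-E_{jk}=a_j$ for all $j$ and all $k\in S\setminus\{j\}$. The matrix $W$ is \emph{$s$-damping} if $\cD(a,E)>0$ whenever $a\ne0$ and $(a,E)$ is $S$-compatible for a set $S$ of size $s$.
\end{definition}

The condition becomes weaker as $s$ grows. Call $W$ \emph{transitive} if it is invariant under a transitive group of permutations of the nodes, and define
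\[
\cK(W)=\sum_{k=3}^m\frac{\mu_k}{1-\mu_k}.
\]

\begin{proposition}\label{prop:net}
\begin{enumerate}
\item[(a)] There is a universal $\beta_0>0$ such that $W$ is $2$-damping whenever $m\ge4$ and $\beta\le\beta_0$. For $m\ge10$, the condition $\beta\le1/4$ suffices.
\item[(b)] $W$ is $s$-damping if $W_{jj}\ge 2/s+3/m$ for all $j$.
\item[(c)] A transitive $W$ is $m$-damping if and only if $\cK(W)>1$.
\end{enumerate}
\end{proposition}

By (a), every connected graph with $m\ge4$ carries a mixing matrix that works for all problems with $s\ge2$. For $m\ge10$ it is enough to replace a given $W$ by $(7I+W)/8$. By (b), much less laziness is needed when many nodes are active.

\subsection{Convergence of the Local Iterates}
\begin{theorem}\label{thm:conv}
Suppose that the problem has $s$ active nodes and that $W$ is $s$-damping. There is $\gamma_0>0$, depending only on $W$ and $s$, with the following property. If $(1-\delta)\gamma\le\gamma_0\delta^2$ and $0<\eta\le\eta_0$, then $\theta_j^t$ and $\lambda_j^t$ converge at every node $j$, and
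\[
\lim_{t\to\infty}\err_t\le C\eta,\qquad \sum_{t\ge0}(\err_t-C\eta)_+^2\le\frac{C}{\eta^2}.
\]
\end{theorem}

The theorem is global, and the losses may be linear around the optimum. Without compression it puts no restriction on $\gamma\in(0,1]$. In that case we can also bound every single iterate.

\begin{theorem}\label{thm:rate}
Suppose that the problem has $s$ active nodes, that $W$ is $s$-damping, and that the algorithm is uncompressed.
\begin{enumerate}
\item[(a)] For $0<\eta\le\eta_0$ and all $T\ge1$,
\[
\err_T\le C\Big(\eta+\frac1{\eta\sqrt T}\Big).
\]
In particular, $\eta=T^{-1/4}$ gives $\err_T=\mathcal O(T^{-1/4})$.
\item[(b)] For $k=k_0,k_0+1,\dots$, run $k^4$ iterations with $\eta=1/k$, without resetting any variable. If $k_0$ is large enough, then $\err_t=\mathcal O(t^{-1/5})$.
\end{enumerate}
\end{theorem}

Centralized extragradient has the faster last-iterate rate $\mathcal O(T^{-1/2})$ \citep{cai}. The point of Theorem~\ref{thm:rate} is that it holds for the uncorrected update, whose centralized version does not converge at a constant learning rate.

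\subsection{Non-convergence under Fast Mixing}
Call $W$ \emph{split} if it is invariant under a permutation group with exactly two orbits, both of size $m/2$, and the vector $\sigma\in\{\pm1\}^m$ that labels the orbits satisfies $W\sigma=\mu_2\sigma$. One example is $\mu I+(1-\mu)J$ with $m$ even. Another is any translation-invariant matrix on $\mathbb Z_2^n$, because its eigenvectors are the $\pm1$-valued characters. Both examples are also transitive.

\begin{theorem}\label{thm:div}
Let $W$ be split with $\cK(W)<1$, and let $\gamma\in(0,1]$. There are losses satisfying Assumption~\ref{as:f}, with $s=m$ and a unique minimizer $\theta^*$, a line through $\theta^*$, and $c>0$ with the following property. Start the uncompressed algorithm with uniform weights and any common model $\theta^0\neq\theta^*$ on that line. Then, for all sufficiently small $\eta$ and every node $j$,
\[
\limsup_{t\to\infty}\ \Phi(\theta_j^t)-\Phi^*\ge c .
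\]
\end{theorem}

Together with Proposition~\ref{prop:net}(c), this locates the threshold exactly. On a transitive split network, the conclusion of Theorem~\ref{thm:conv} holds for every problem with $s=m$ if $\cK(W)>1$. It fails for one such problem if $\cK(W)<1$.

\section{Effect of Topology}
Table~\ref{tab:top} evaluates the threshold on familiar networks. With Metropolis weights, AD-GDA can fail on the square, but it converges on the cube. With ten nodes it converges on the ring, but it can fail on the complete graph. With two nodes no choice of weights helps.

For $W=\mu I+(1-\mu)J$ with $0\le\mu<1$ we have $\cK(W)=(m-2)\mu/(1-\mu)$. For even $m$, convergence therefore sets in when
\[
W_{jj}>\frac2m,\qquad\text{equivalently}\qquad \rho<\frac{m-2}{m-1}.
\]
Exact averaging has $W_{jj}=1/m$, so slightly more than doubling the self-weight stabilizes the algorithm. The bounds of \citep{zecchin} for averaged iterates improve as $\rho$ grows. For the last iterate, in contrast, this family imposes an \emph{upper} bound on the spectral gap.

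\begin{table}[h]
\centering\footnotesize
\caption{Behavior for small $\eta$ on problems with $s=m$. Except in the first row, each node gives equal weight to itself and to each neighbor.}
\label{tab:top}
\begin{tabular}{@{}lcl@{}}
\toprule
Network & $\cK(W)$ & Local iterates\\\midrule
Two nodes, any weights & $0$ & can fail\\
Complete graph, $m$ even & $0$ & can fail\\
Ring, $m=4$ & $1/4$ & can fail\\
Cube, $m=8$ & $5/3$ & converge\\
Ring, $m=6$ & $7/4$ & converge\\
$4\times4$ torus & $119/24$ & converge\\
Ring, $m=10$ & $\approx8.9$ & converge\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
In decentralized worst-node learning, disagreement between the copies of the adversary's weights dissipates energy. On a damping network it dissipates enough to make plain descent/ascent converge, with no regularizer and no averaging. Our results assume exact gradients, pathwise contractive compressors and at least two active nodes, and their constants are not explicit. We have determined the exact threshold only for $s=m$ on transitive split networks. The threshold for smaller $s$, and the optimality of the exponent $1/4$, remain open.

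\appendix
\section{Appendix}
Throughout, $\eta$ is below a sufficiently small constant.

\subsection{Useful Facts}
\paragraph{Radii and active coordinates.} Fix $R_0$ such that the open ball of radius $R_0$ about the origin contains $\{\Phi\le\Phi^*+1\}$ and the rows of $\Theta^0$ and $\hat\Theta^0$. Constants depend on the initial point only through $R_0$. Put
\[
\bar V=m(2+20R_0^2/\delta),\qquad R_1=R_0+\sqrt{8\bar V/\rho}.
\]
The function $\psi(\lambda)=\min_{\norm\theta\le R_0}\sum_j\lambda_jf_j(\theta)$ is continuous and at most $\Phi^*$. If $\psi(\lambda)=\Phi^*$, then a minimizer of $\Phi$ is an interior minimizer of $\sum_j\lambda_jf_j$ on the ball. It is then a global minimizer, so $\lambda$ is optimal. By compactness there is $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
\psi(\lambda)\ge\Phi^*-\kappa\quad\Longrightarrow\quad\text{at least $s$ coordinates of $\lambda$ are at least $3\kappa$.}
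\end{equation}

\paragraph{The projection.} Projection onto the simplex subtracts a threshold and takes positive parts. Hence
\begin{equation}\label{eq:proj}
U^{t+1}=WU^t+\eta F^t-\tau\one^\top+\nu,\qquad \nu\ge0,\qquad \nu_{jk}U^{t+1}_{jk}=0,\qquad \nu_{jj}=0,
\end{equation}
for some $\tau\in\R^m$ and $\nu\in\R^{m\times m}$. To see the last property, suppose that $\tau_j>\eta f_j(\theta_j^t)\ge0$. Then no coordinate of row $j$ would increase and every positive coordinate would decrease, which is impossible. So $\tau_j\le\eta f_j(\theta_j^t)$, and coordinate $j$ is not clipped.

\paragraph{Bregman divergences.} For $B_j(y,z)=f_j(y)-f_j(z)-\ip{\nabla f_j(z)}{y-z}$, convexity and smoothness give
\begin{equation}\label{eq:breg}
\tfrac1{2L}\norm{\nabla f_j(y)-\nabla f_j(z)}^2\le B_j(y,z)\le\tfrac L2\norm{y-z}^2.
\end{equation}

\paragraph{Residuals.} A \emph{state} is a pair $(\Theta,U)$ with the rows of $U$ in the simplex. It determines $p$, $\Gamma$, $F$ and $U^+=\mathcal P(WU+\eta F)$. Its \emph{residual} is
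\[
r=\norm{\eta\Gamma+\gamma\cL\Theta}+\norm{U^+-U}.
\]
A \emph{fixed point} is a state with $r=0$. A state is \emph{bounded} if the rows of $\Theta$ have norm at most $R_1$. We write $\bar\lambda$ for the mean row of $U$. Since $\mathcal P$ is non-expansive and fixes $WU$, a bounded state satisfies
\begin{equation}\label{eq:smallstep}
\norm{U^+-WU}\le\eta\norm F\le C\eta.
\end{equation}

\begin{lemma}\label{lem:gap}
Every bounded state satisfies
\[
\norm{\Theta_\perp}+\norm{U_\perp}\le C(\eta+r),\qquad \max_i\Phi(\theta_i)-\psi(\bar\lambda)\le C(\eta+r/\eta).
\]
Moreover, there is a fixed point whose models have norm less than $R_0$.
\end{lemma}
\begin{proof}
The first bound follows from $\rho\norm{X_\perp}\le\norm{\cL X}$, the definition of $r$, and \eqref{eq:smallstep}. For $\norm\theta\le R_0$, convexity and $\ip{\cL\Theta}{\Theta-\one\theta^\top}\ge0$ give
\begin{equation}\label{eq:pg}
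\eta\sum_jp_j\big(f_j(\theta_j)-f_j(\theta)\big)\le\ip{\eta\Gamma+\gamma\cL\Theta}{\Theta-\one\theta^\top}\le Cr.
\end{equation}
For each basis vector $e_k$, the projection satisfies $\ip{WU+\eta F-U^+}{\one e_k^\top-U^+}\le0$. Substitute $WU-U^+=W(U-U^+)-\cL U^+$ and drop $\ip{\cL U^+}{U^+}\ge0$ to obtain
\[
\eta\Big(f_k(\theta_k)-\sum_jU^+_{jj}f_j(\theta_j)\Big)\le Cr.
\]
Both $p_j$ and $U^+_{jj}$ are within $C(\eta+r)$ of $\bar\lambda_j$, and $|f_k(\theta_i)-f_k(\theta_k)|\le C(\eta+r)$. Adding the two inequalities gives the second bound.

For existence, let $\mathcal P_0$ project rows onto the ball of radius $R_0$. By Brouwer's theorem, some state satisfies $U^+=U$ and $\Theta=\mathcal P_0(\Theta-\gamma\cL\Theta-\eta\Gamma)$. The rows of $\Theta-\gamma\cL\Theta$ lie in the ball, so $\norm{\gamma\cL\Theta}\le\eta\norm\Gamma$. Also, the middle term of \eqref{eq:pg} is non-positive by the projection inequality. The argument above therefore gives $\Phi(\theta_i)\le\Phi^*+C\eta\le\Phi^*+1$ for all $i$. So every $\theta_i$ lies in the open ball, $\mathcal P_0$ is inactive, and $r=0$.
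\end{proof}

Call a bounded state \emph{settled} if $r\le c_0\eta$. By Lemma~\ref{lem:gap} and \eqref{eq:kappa}, we can fix $c_0>0$ so that every settled state has two properties. First, at least $s$ coordinates of $\bar\lambda$ are at least $3\kappa$. Second, $|U^+_{jk}-\bar\lambda_k|\le\kappa$ for all $j,k$.

\subsection{Proof of Theorem \ref{thm:conv}: Convergence}
We compare the iterates with a reference sequence $(\tilde\Theta^t,\tilde U^t)$ of one of two kinds.
\begin{itemize}
\item[(I)] The reference is a fixed point.
\item[(II)] The algorithm is uncompressed, $t\ge1$, and the reference is the previous iterate $(\Theta^{t-1},U^{t-1})$.
\end{itemize}
Put $x^t=\Theta^t-\tilde\Theta^t$, $u^t=U^t-\tilde U^t$ and $\xi^t=\hat\Theta^t-\Theta^t$, and let $r_t$ be the residual of $(\Theta^t,U^t)$. The following lemma is proved in Section~\ref{app:energy}.

\begin{lemma}\label{lem:energy}
Under the hypotheses of Theorem~\ref{thm:conv}, in both cases there are numbers $V^t$ with
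\begin{equation}\label{eq:sandwich}
\tfrac\rho8\big(\norm{x^t}^2+\norm{u^t}^2\big)\le V^t-\tfrac{4\gamma}\delta\norm{\xi^t}^2\le\norm{x^t}^2+\norm{u^t}^2.
\end{equation}
If at time $t$ the iterate is bounded and the reference is settled, then
\[
V^{t+1}\le V^t-c\,r_t^2\quad\text{in case (I)},\qquad V^{t+1}\le V^t+C\eta\norm{x^t}^4\quad\text{in case (II)}.
\]
\end{lemma}

Apply case (I) with the fixed point of Lemma~\ref{lem:gap}. By \eqref{eq:sandwich}, $V^0\le\bar V$, and $V^t\le\bar V$ implies that the iterate at time $t$ is bounded. By induction, all iterates are bounded and
\begin{equation}\label{eq:sum}
\sum_{t\ge0}r_t^2\le C.
\end{equation}
Lemma~\ref{lem:gap} gives $\err_t\le C(\eta+r_t/\eta)$, which proves the bound on the sum in the theorem.

The residual is continuous in the state, so any cluster point of the iterates is a bounded fixed point. Apply case (I) again with that point as the reference. The new sequence $V^t$ is non-increasing. Inequality \eqref{eq:final} in the proof of Lemma~\ref{lem:energy} also gives $\sum_t\norm{\xi^t}^2<\infty$. Hence $V^t\to0$ along a subsequence, and therefore along the whole sequence. So $\Theta^t$, $U^t$ and $\Lambda^t=WU^t$ converge, and $\lim_t\err_t\le C\eta$. \qed

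\subsection{Proof of Theorem \ref{thm:rate}: Last-Iterate Rates}
In case (II) we have $r_{t-1}=\norm{x^t}+\norm{u^t}$, so $V^t$ is within constant factors of $r_{t-1}^2$. Whenever iterate $t-1$ is settled, Lemma~\ref{lem:energy} gives
\[
V^{t+1}\le(1+C\eta r_{t-1}^2)V^t.
\]
By \eqref{eq:sum}, the product of these factors is at most $2$. Induction on $t$ now gives a constant $C_1\ge1$ such that
\begin{equation}\label{eq:mono}
r_{t_0}\le c_0\eta/C_1\quad\Longrightarrow\quad r_t\le C_1r_{t_0}\ \text{ for all }t\ge t_0.
\end{equation}
Indeed, the bound up to time $t$ keeps those iterates settled, which is what the next step requires.

(a) By \eqref{eq:sum}, some $t_0\le T$ has $r_{t_0}\le C/\sqrt T$. If $\eta\sqrt T$ exceeds a large constant, then \eqref{eq:mono} gives $r_T\le C/\sqrt T$, and Lemma~\ref{lem:gap} gives the claim. Otherwise the claim holds because $\err_T$ is bounded.

(b) Suppose that stage $k$ starts with all models in the open ball of radius $R_0$. For large $k$, the proof of (a) shows that the stage ends with residual at most $C/k^2$ and error at most $C/k\le1$. The next stage thus starts in the same ball, and the constants are the same in all stages. Replacing $\eta=1/k$ by $1/(k+1)$ changes the residual by at most $C/k^2$. By \eqref{eq:mono} and Lemma~\ref{lem:gap}, the error is at most $C/k$ throughout stage $k+1$. During that stage $t\le(k+1)^5$. \qed

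\subsection{Proof of Lemma \ref{lem:energy}}\label{app:energy}
Let $\cY_S\subseteq\cZ$ consist of the matrices whose $j$-th row is supported on $S\cup\{j\}$ for every $j$. A pair $(a,E)$ is $S$-compatible exactly when row $j$ of $E-A$ is constant on $S\cup\{j\}$ for every $j$, that is, when $E-A\perp\cY_S$. We first replace this constraint by a Lagrange multiplier.

\begin{lemma}\label{lem:mult}
If $W$ is $s$-damping, there are $c_1>0$ and linear maps $Y_S:\R^m\to\cY_S$, one for each set $S$ of size $s$, such that the following holds. For all $a\in\R^m$ and $\bar u,h\in\cZ$, the matrix $Y=Y_S(a)$ satisfies
\begin{equation}\label{eq:cert}
\ip{\bar u}{\cL\bar u}+\tfrac12\norm{Jh}^2+\ip YA-\ip{A+Y}{\cL\bar u}-\ip{\tfrac32A+Y}{Jh}\ge c_1\big(\norm a^2+\norm{\bar u_\perp}^2+\norm{Jh}^2\big).
\end{equation}
\end{lemma}
\begin{proof}
The function $\cD(a,\cdot)$ is a strictly convex quadratic on $\cZ$. Let $E(a)$ be its minimizer over the affine space of $S$-compatible matrices, which contains $AP$. Let $Y_S(a)$ be its gradient within $\cZ$ at $E(a)$. Both maps are linear in $a$, and optimality gives $Y_S(a)\in\cY_S$. Since $\ip{Y_S(a)}{A-E(a)}=0$, every $E\in\cZ$ satisfies
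\[
\cD(a,E)+\ip{Y_S(a)}{A-E}=\cD(a,E(a))+\ip{E-E(a)}{(\cL^\dagger+\tfrac12J)(E-E(a))}.
\]
The right side is positive definite in $(a,E)$. For $E=\cL\bar u+Jh$, the left side is the left side of \eqref{eq:cert}, and $\norm E^2\ge\rho^2\norm{\bar u_\perp}^2+\norm{Jh}^2$.
\end{proof}

\paragraph{Notation.} Set $\varepsilon=\min\{c_1,\rho/8\}$, $\omega=\frac12+\varepsilon\le\frac34$ and $\gamma_0=\varepsilon\rho/96$. We drop the index $t$. A superscript $+$ denotes time $t+1$, we write $\Delta X=X^+-X$, and tildes denote quantities of the reference. Define
\begin{gather*}
v=\Delta x,\qquad h=\Delta u,\qquad \bar x=x+\tfrac12v,\qquad\bar u=u+\tfrac12h,\\
a_j=\eta\big(f_j(\theta_j)-f_j(\tilde\theta_j)\big),\qquad q_j=p_j-\tilde p_j=(Wu)_{jj}.
\end{gather*}
Then $\norm a\le\eta G\norm x$ and $\sum_jq_ja_j=\ip A{Wu}$. The matrices $K=I-\frac12\cL$ and $K_\gamma=I-\frac\gamma2\cL$ satisfy $K_\gamma\succeq K\succeq\frac\rho2I$.

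The set of active coordinates may change over time, so we interpolate between the multipliers. Let $\pi_S(\lambda)=\prod_{k\in S}(\lambda_k-2\kappa)_+$. With $\bar\lambda$ the mean row of $\tilde U$, put
\[
Y=\sum_{|S|=s}\chi_S(\bar\lambda)\,Y_S(a),\qquad \chi_S=\frac{\pi_S}{\max\{\kappa^s,\ \sum_{|S'|=s}\pi_{S'}\}}.
\]
The functions $\chi_S$ are Lipschitz. When the reference is settled they sum to one, so $Y$ satisfies \eqref{eq:cert}, whose left side is affine in $Y$. In that case, moreover, $Y_{jk}\ne0$ with $k\ne j$ implies $\tilde U^+_{jk}\ge\kappa$.

\paragraph{Step 1: the ascent step.} Let $E=u^+-Wu=Kh+\cL\bar u$. By \eqref{eq:proj}, every $Z\in\cZ$ satisfies
\begin{equation}\label{eq:test}
\ip ZE=\ip ZA+\ip Z{\nu-\tilde\nu}.
\end{equation}
First take $Z=u^+$. By complementarity, $\ip{u^+}{\nu-\tilde\nu}\le-\ip{\tilde U^+}\nu$. We expand the left side using $u^+=\bar u+\frac12h$ and the right side using $u^+=Wu+E$. This gives
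\[
\tfrac12\Delta\norm u^2+\tfrac12\ip h{Kh}+\ip{\bar u}{\cL\bar u}+\ip{\tilde U^+}{\nu}\le\ip A{Wu}+\ip AE.
\]
Next take $Z=Y$. The diagonals of $\nu$ and $\tilde\nu$ vanish. On the off-diagonal support of $Y$ we have $\tilde U^+_{jk}\ge\kappa$, and hence $\tilde\nu_{jk}=0$. Since $\norm Y\le C\norm a\le C\eta\le\kappa$, we obtain $\ip YA\le\ip YE+\ip{\tilde U^+}\nu$. Adding the two inequalities removes the projection terms:
\begin{equation}\label{eq:D}
\tfrac12\Delta\norm u^2+\tfrac12\ip h{Kh}+\ip{\bar u}{\cL\bar u}+\ip YA\le\ip A{Wu}+\ip{A+Y}{Kh+\cL\bar u}.
\end{equation}

\paragraph{Step 2: the descent step.} By \eqref{eq:primal}, $K_\gamma v=-\eta(\Gamma-\tilde\Gamma)-\gamma\cL(\bar x+\xi)$. Take the inner product with $\bar x+\varepsilon v=x+\omega v$. With $H=K_\gamma+\varepsilon\gamma\cL$, which satisfies $\frac\rho2I\preceq H\preceq I$, we get
\[
\tfrac12\Delta\ip x{Hx}+\varepsilon\ip v{K_\gamma v}+\gamma\ip{\bar x+\xi}{\cL\bar x}+\varepsilon\gamma\ip\xi{\cL v}=-\eta\ip{\Gamma-\tilde\Gamma}{x+\omega v}.
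\]
Because $\norm\cL_2\le2$ and $\varepsilon\le\rho/8$,
\[
\gamma\ip{\bar x+\xi}{\cL\bar x}\ge-\tfrac\gamma2\norm\xi^2,\qquad \varepsilon\gamma|\ip\xi{\cL v}|\le\tfrac{\varepsilon\rho}4\norm v^2+\tfrac\gamma2\norm\xi^2.
\]
In case (I), Assumption~\ref{as:Q} gives
\[
\norm{\xi^+}^2\le(1-\delta)\norm{v-\xi}^2\le(1-\tfrac\delta2)\norm\xi^2+\tfrac{3(1-\delta)}\delta\norm v^2.
\]
In case (II) this holds trivially, since $\xi=0$. Add $4\gamma/\delta$ times this inequality, and use $(1-\delta)\gamma\le\gamma_0\delta^2$:
\begin{equation}\label{eq:P}
\Delta\Big(\tfrac12\ip x{Hx}+\tfrac{4\gamma}\delta\norm\xi^2\Big)+\tfrac{\varepsilon\rho}8\norm v^2+\gamma\norm\xi^2\le-\eta\ip{\Gamma-\tilde\Gamma}{x+\omega v}.
\end{equation}

\paragraph{Step 3: convexity.} We show that, for a sequence $R$ with $|R|\le C\eta\norm x^2$,
\begin{equation}\label{eq:C}
-\eta\ip{\Gamma-\tilde\Gamma}{x+\omega v}\le-\ip A{Wu}-\omega\ip{\Delta A}{Wu}-\Delta R+C\eta\norm v^2.
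\end{equation}
It suffices to work at one node, whose index we omit, and then to sum over nodes. In both cases,
\begin{equation}\label{eq:monot}
\eta\ip{\Gamma-\tilde\Gamma}x=qa+\eta pB(\tilde\theta,\theta)+\eta\tilde pB(\theta,\tilde\theta).
\end{equation}

In case (I) we have $\eta\ip{\nabla f(\theta)}v=\Delta a-\eta B(\theta^+,\theta)$ and $\eta\ip{\nabla f(\tilde\theta)}v=\Delta a-\eta\Delta B(\theta,\tilde\theta)$. Hence
\[
-\eta\ip{\Gamma-\tilde\Gamma}v=-q\Delta a+\eta pB(\theta^+,\theta)-\eta\tilde p\,\Delta B(\theta,\tilde\theta).
\]
By \eqref{eq:breg}, inequality \eqref{eq:C} holds with $R=\omega\eta\tilde pB(\theta,\tilde\theta)$.

In case (II), put $b^-=B(\tilde\theta,\theta)$, $b=B(\theta,\tilde\theta)$ and $b^+=B(\theta^+,\theta)$. Then
\begin{equation}\label{eq:da}
\Delta a=\eta\ip{\nabla f(\theta)}v+\eta(b^++b^-).
\end{equation}
Write $\Gamma-\tilde\Gamma=q\nabla f(\theta)+\tilde p(\nabla f(\theta)-\nabla f(\tilde\theta))$. By \eqref{eq:breg}, $|\ip{\nabla f(\theta)-\nabla f(\tilde\theta)}v|\le\frac13b+\frac32L\norm v^2$. Since $q\le p$,
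\[
-\eta\ip{\Gamma-\tilde\Gamma}v\le-q\Delta a+\eta p(b^++b^-)+\tfrac13\eta\tilde pb+\tfrac32\eta L\norm v^2.
\]
Multiply by $\omega$ and subtract \eqref{eq:monot}. As $\omega\le\frac34$, the Bregman terms add up to at most $\omega\eta(pb^+-\tilde pb)$. Since $\tilde p^+=p$, this equals $-\Delta R$ for $R=-\omega\eta\tilde pb$, which proves \eqref{eq:C}.

We also record, using \eqref{eq:da} and $\norm v\le C$ in case (II), that
\begin{equation}\label{eq:slow}
\norm{\Delta a}\le C\eta(\norm v+\zeta),\qquad\text{where $\zeta=0$ in case (I) and $\zeta=\norm x^2$ in case (II).}
\end{equation}

\paragraph{Step 4: the Lyapunov function.} Let $Z=\omega WA+K(A+Y)$ and
\[
V=\tfrac12\ip x{Hx}+\tfrac12\norm u^2+\tfrac{4\gamma}\delta\norm\xi^2+R+\omega\ip A{Wu}-\ip Z{u_\perp}.
\]
The last three terms are at most $C\eta(\norm x^2+\norm u^2)$ in absolute value, which gives \eqref{eq:sandwich}. Now add \eqref{eq:D}, \eqref{eq:P} and \eqref{eq:C}. The terms $\pm\ip A{Wu}$ cancel. We rewrite the remaining terms with the identities
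\begin{align*}
-\ip{\Delta A}{Wu}&=-\Delta\ip A{Wu}+\ip A{Wh}+\ip{\Delta A}{Wh},\\
\ip Zh&=\ip{(\tfrac32+\varepsilon)A+Y}{Jh}+\Delta\ip Z{u_\perp}-\ip{\Delta Z}{u^+_\perp},
\end{align*}
where the second one uses $WJ=KJ=J$. By \eqref{eq:cert} and $\ip h{Kh}\ge\norm{Jh}^2+\frac\rho2\norm{h_\perp}^2$, we arrive at
\begin{multline*}
\Delta V+c_1\big(\norm a^2+\norm{\bar u_\perp}^2+\norm{Jh}^2\big)+\tfrac\rho4\norm{h_\perp}^2+\tfrac{\varepsilon\rho}8\norm v^2+\gamma\norm\xi^2\\
\le\varepsilon\norm a\norm{Jh}+\norm{\Delta a}\norm h+\norm{\Delta Z}\norm{u_\perp^+}+C\eta\norm v^2.
\end{multline*}
The first term on the right is absorbed because $\varepsilon\le c_1$. By \eqref{eq:smallstep}, $\norm{\Delta\bar\lambda}\le C\eta$, and so $\norm{\Delta Z}\le C(\norm{\Delta a}+\eta\norm a)$. Also $\norm{u^+_\perp}\le\norm{\bar u_\perp}+\norm h$. By \eqref{eq:slow}, the other terms on the right are therefore at most
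\[
C\eta\big(\norm a^2+\norm{\bar u_\perp}^2+\norm h^2+\norm v^2+\zeta^2\big).
\]
For small $\eta$ this leaves
\begin{equation}\label{eq:final}
\Delta V\le-c\big(\norm v^2+\norm h^2+\norm\xi^2\big)+C\eta\zeta^2.
\end{equation}
This is the claim in case (II). In case (I), it remains to note that $r_t=\norm{v+\gamma\cL\xi}+\norm h$. \qed

\subsection{Proof of Proposition \ref{prop:net}: Damping Networks}
(a) Relabel the nodes so that $S=\{1,2\}$, and let $(a,E)$ be compatible. Write $E=X+\one y^\top$ with $X=E_\perp$ and $y\perp\one$, and let $g\in\R^m$ be the diagonal of $X$. Then
\begin{equation}\label{eq:a}
\cD(a,E)\ge\beta^{-1}\norm X^2+\tfrac m2\norm y^2-\ip a{g+\tfrac32y}.
\end{equation}
Averaging the compatibility condition over $k\in S\setminus\{j\}$ gives $a=a'+a''$, where
\[
a'_j=y_j-\operatorname*{mean}_{k\in S\setminus\{j\}}y_k,\qquad a''_j=X_{jj}-\operatorname*{mean}_{k\in S\setminus\{j\}}X_{jk}.
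\]
We have $\norm{a''}\le\sqrt2\norm X$ and $\ip{a'}y=\norm y^2+\frac12(y_1-y_2)^2\le2\norm y^2$. To bound $a'$, split $y$ into three orthogonal parts: a multiple of $e_1-e_2$, a zero-sum vector that is constant on $S$ and on its complement, and a zero-sum vector supported outside $S$. The map $y\mapsto a'$ sends them to orthogonal vectors and multiplies their squared norms by $4$, $m/2$ and $1$. For $m\ge10$ and $\beta\le1/4$, it follows that
\[
\cD(a,E)\ge(4-\sqrt2)\norm X^2+\big(\tfrac m2-3\big)\norm y^2-\Big(\tfrac3{\sqrt2}+\sqrt{\tfrac m2}\Big)\norm X\norm y.
\]
This form is positive definite if $(3/\sqrt2+\sqrt{m/2})^2<4(4-\sqrt2)(m/2-3)$. At $m=10$ the left side is below $19$ and the right side is above $20$, and the difference grows with $m$. Since $a\ne0$ implies $E\ne0$, the matrix $W$ is $2$-damping.

Now let $4\le m\le9$. If $X=0$, compatibility in row $3$ forces $y_1=y_2$, and the right side of \eqref{eq:a} equals $\frac{m-3}2\norm y^2$. By compactness of the unit sphere in the space of compatible pairs, the right side of \eqref{eq:a} is positive definite once $\beta$ is below a constant that depends only on $m$. Let $\beta_0$ be the minimum of these six constants and $1/4$.

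(b) Let $w=\min_jW_{jj}$, $b=\one_S/s$ and $Y=A-ab^\top\in\cY_S$. For a compatible pair we may add $\ip Y{A-E}=0$ to $\cD(a,E)$. Completing the square in $E_\perp$ and in $JE=JEP$ gives
\[
\cD(a,E)\ge\ip YA-\tfrac14\ip{A+Y}{\cL(A+Y)}-\tfrac12\norm{J(\tfrac32A+Y)P}^2.
\]
The first term is at least $(1-\frac1s)\norm a^2$. Let $a_S$ equal $a$ on $S$ and zero elsewhere. Then
\begin{align*}
\tfrac14\ip{A+Y}{\cL(A+Y)}&=\sum_j\cL_{jj}a_j^2+\tfrac1s\Big(\ip{\tfrac a2-a_S}{\cL(\tfrac a2-a_S)}-\ip{a_S}{\cL a_S}\Big)\le\big(1-w+\tfrac1{2s}\big)\norm a^2,\\
\norm{J(\tfrac32A+Y)P}^2&=\tfrac1m\norm{\tfrac52Pa-(\one^\top a)Pb}^2\le\tfrac1m\big(\tfrac{25}4+\tfrac ms-1\big)\norm a^2.
\end{align*}
The last step is Cauchy--Schwarz with $\norm{Pb}^2=\frac1s-\frac1m$. Hence $\cD(a,E)\ge(w-\frac2s-\frac{21}{8m})\norm a^2$.

(c) For $s=m$ the only compatible matrix is $E=AP$, for which $\ip A{JE}=\norm{JE}^2$. Thus
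\[
\cD(a,AP)=\sum_j\cL^\dagger_{jj}a_j^2-\tfrac1m\ip a{\cL^\dagger a}-\big(1-\tfrac1m\big)\norm a^2.
\]
For transitive $W$ we have $\cL^\dagger_{jj}=\frac1m\sum_{k\ge2}(1-\mu_k)^{-1}$. The minimum over unit vectors $a$ is therefore
\[
\frac1m\Big(\sum_{k\ge3}\frac1{1-\mu_k}-(m-1)\Big)=\frac{\cK(W)-1}m.\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:div}: Non-convergence}
\paragraph{The losses.} Take $\one^\perp\subset\R^m$ as the model space. For a small $\vartheta>0$ fixed below, put
\[
M=\tfrac1m\sigma\sigma^\top+\vartheta\big(P-\tfrac1m\sigma\sigma^\top\big),\qquad f_j(\theta)=\varphi\big((M\theta)_j\big),
\]
where $\varphi(z)=1+z$ for $z\ge-\frac12$ and $\varphi(z)=\frac12(z+\frac32)_+^2$ otherwise. Then $\Phi(\theta)=1+\max_j(M\theta)_j$. Assumption~\ref{as:f} holds, and $\theta^*=0$ is the unique minimizer. An optimal $\lambda$ satisfies $M\lambda=0$, so it is uniform and $s=m$. The line in the theorem is $\R\sigma$.

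Write $z^t=(\Theta^t,\Lambda^t-J)\in\cZ\times\cZ$. The group in the definition of a split matrix acts on this space by permuting rows and columns simultaneously. The action commutes with the algorithm and fixes $z^0$, so we may restrict to the subspace of invariant pairs. There, the pairs with identical rows are spanned by the orthonormal vectors $(N,0)$ and $(0,N)$, where $N=\one\sigma^\top/m$. Let $\Pi$ be the orthogonal projection onto this plane, and write $\Pi z^t=(\alpha_tN,\alpha'_tN)$.

\paragraph{An expanding mode.} Near $z=0$ the losses are linear and no coordinate is clipped. One step is then $z\mapsto(T_0+\eta T_1)z+\eta z_\circ$, with
\begin{gather*}
T_0(X,Z)=\big((I-\gamma\cL)X,\ WZ\big),\qquad T_1(X,Z)=\big(-\Dg(Z)M,\ W\Dg(XM)P\big),\\
z_\circ=(-M/m,\ WP).
\end{gather*}
Here $\Dg$ keeps only the diagonal of a matrix. Note that $\Pi z_\circ=0$, and that $T_0$ is symmetric with $\ker(I-T_0)$ equal to the range of $\Pi$.

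Put $D=\diag(\sigma)$, so that $\Dg(N)=D/m$. Consider the $2\times2$ matrices $S_1=\Pi T_1\Pi$ and $S_2=\Pi T_1(I-T_0)^\dagger T_1\Pi$. Direct computation gives $S_1=\frac1m\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and
\[
m^2\tr S_2=-\ip D{\cL^\dagger WDP}-\gamma^{-1}\ip{DM}{\cL^\dagger DM}.
\]
The first inner product equals $\tr(\cL^\dagger W)-\frac1m\sigma^\top\cL^\dagger W\sigma=\cK(W)$. The second is $\mathcal O(\vartheta^2)$, because $\cL^\dagger D\sigma=\cL^\dagger\one=0$. Since $\cK(W)<1$, we can fix $\vartheta$ so that $m^{-2}+\tr S_2>0$.

We look for an eigenvalue of $T_0+\eta T_1$ of the form $1+\eta\zeta$, with $\zeta$ near $\mathrm i/m$. Eliminating the component orthogonal to the plane by a Schur complement gives
\[
\det\big(\zeta I-S_1-\eta S_2+\mathcal O(\eta^2)\big)=0,
\]
where the remainder is analytic in $(\zeta,\eta)$. The eigenvalue $\mathrm i/m$ of the normal matrix $S_1$ is simple. Let $\phi$ be a unit eigenvector for it. The implicit function theorem gives a root $\zeta=\mathrm i/m+\eta\,\phi^*S_2\phi+\mathcal O(\eta^2)$. As $2\operatorname{Re}(\phi^*S_2\phi)=\tr S_2$,
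\[
|1+\eta\zeta|^2=1+\eta^2(m^{-2}+\tr S_2)+\mathcal O(\eta^3)>1.
\]
The same elimination gives a left eigenvector $\ell=\phi^*\Pi+\mathcal O(\eta)$. Define $y_t=\ell z^t+\ell z_\circ/\zeta$. Then $\ell z_\circ/\zeta=\mathcal O(\eta)$, and $y_{t+1}=(1+\eta\zeta)y_t$ whenever step $t$ is given by the affine formula.

\paragraph{The orbit never settles.} The gradients are bounded and the initial rows are identical. Hence $\norm{\Theta^t_\perp}\le C\eta$ and $|\alpha_{t+1}-\alpha_t|\le C\eta$ at all times. Consequently $\norm{F^{t-k}}\le C(1+|\alpha_t|+k\eta)$. Unrolling \eqref{eq:dual} then gives
\[
\norm{\Lambda^t_\perp}\le\eta\sum_{k=1}^t(1-\rho)^k\norm{F^{t-k}}\le C\eta(1+|\alpha_t|),\qquad|\alpha'_{t+1}-\alpha'_t|\le C\eta(1+|\alpha_t|).
\]
Put $\varrho_t=\norm{\Pi z^t}$. It follows that both $\sqrt2|y_t|$ and $\varrho_{t+1}$ are within $C\eta(1+\varrho_t)$ of $\varrho_t$. Moreover, there is a constant $\varrho_*>0$ such that step $t$ is affine whenever $\varrho_t\le\varrho_*$. None of these constants depends on $\theta^0$.

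Since $\theta^0\ne0$, we have $y_0\ne0$ for small $\eta$. If $y_t\ne0$ and $\varrho_t\le\varrho_*$, then $y_{t+1}=(1+\eta\zeta)y_t\ne0$. If $\varrho_t>\varrho_*$, then $y_{t+1}\ne0$ by the estimates above. So $y_t$ never vanishes. If $\varrho_t\le\varrho_*$ held for all large $t$, then $|y_t|$ would be bounded and would also grow geometrically. Therefore $\varrho_t>\varrho_*$ infinitely often.

Finally, suppose that $|\alpha_t|\le c_2$ for all large $t$, where $c_2\le\varrho_*/2$ is a small constant. Then the losses are eventually evaluated in their linear part, so
\[
\alpha_{t+1}-\alpha_t=-\eta\alpha_t'/m+\mathcal O(\eta^2).
\]
At a late time with $\varrho_t>\varrho_*$ we have $|\alpha'_t|>\varrho_*/2$. For the next $c\varrho_*/\eta$ steps, $\alpha'$ keeps its sign and its absolute value exceeds $\varrho_*/4$. During these steps $\alpha$ moves by at least $c\varrho_*^2$, which is a contradiction if $c_2$ is small enough. Hence $\limsup_t|\alpha_t|\ge c_2$. Every local model is within $C\eta$ of $\alpha_t\sigma/m$, and $\Phi(\alpha_t\sigma/m)-\Phi^*=|\alpha_t|/m$. The theorem follows. \qed

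\end{document}
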